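# Input cumulants determine the optimal rate of gradient-based sampling for integrands of exponential type

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the optimal dimension-independent rate for computing $\mathbb E[Q]$ from $k$ evaluations of $Q$ and its gradient. The inputs are independent, identically distributed and sub-Gaussian, and $Q(\boldsymbol y)=F(A\boldsymbol y)$. The unknown matrix $A$ has singular values $O(j^{-\alpha})$ with $\alpha>1/2$, and $F$ is an entire function whose derivative tensors at the origin have Frobenius norm at most one. The minimax root mean square error is $k^{-\beta+o(1)}$, where

$$\beta=\min_{s\ge2,\ \kappa_s\neq0}\Big(\frac{s\alpha}{s-1}+\frac{s-1}{2}\Big)$$

and $\kappa_s$ is the $s$-th cumulant of one input. The exponent always exceeds $3/2$. It equals $2\alpha+1/2$ for Gaussian inputs. For the uniform distribution on a cube it has infinitely many transitions and grows only like $\alpha+\sqrt{2\alpha}$. The lower bound holds for polynomials, even if $A$ is disclosed. Supplying gradients and disclosing $A$ give the same exponent, and with neither the Monte Carlo exponent $1/2$ is optimal.

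# Introduction

A quantity of interest (QoI) computed from a partial differential equation may depend on thousands of uncorrelated random inputs and yet respond strongly to only a few linear combinations of them. These combinations are usually unknown. An adjoint solve, however, returns the gradient of the QoI for roughly the price of its value. We ask how accurately $k$ such solves can determine the mean, uniformly in the number of inputs.

Monte Carlo sampling gives the rate $k^{-1/2}$. Sparse grids [15] do much better when the individual coordinates have decaying importance. For holomorphic integrands with $\ell^p$-summable importance, Zech and Schwab [21] obtain quadrature exponents up to $2/p-1$, and Dũng [8] treats lognormal inputs. The importance of the coordinates may also be unknown [1]. In all of this work the anisotropy is aligned with the independent variables.

Stoyanov and Webster [16] proposed to find the important combinations from gradient samples, project onto their span, and integrate there. They argue for a dimension-independent rate $1/k$ and test the method on uniform inputs in up to $3000$ dimensions. Their estimate concerns the projection error and does not count the cost of the reduced integral. They also point out [16, Remark 2] that the projected density is simple for Gaussian inputs and difficult in general. The active subspace bounds of [7] likewise concern the projection error, and their dependence on the input law is delicate [17].

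For a quadratic QoI the mean is a matrix trace and a gradient is a matrix-vector product. In that case subspace detection combined with sampling, as in Hutch++ [11], is known to beat Monte Carlo. At higher order, derivative tensors have been compressed from their actions on vectors [2, 3], and unbiased estimators of tensor traces are available [18]. We are not aware of an optimal rate beyond degree two when the anisotropy is arbitrarily rotated and the inputs are not Gaussian.

The main contribution of this work is such a rate (Theorem 1), for iid sub-Gaussian inputs and a class of entire integrands that includes linear evolution problems with bounded, sufficiently regular random perturbations. Every evaluation is counted. The result shows that the difficulty with the projected density is intrinsic. Each nonzero cumulant of the input law imposes its own limit on the rate, whatever the algorithm, and the smallest of these limits is attained up to a factor $k^{\varepsilon}$. Our upper bound does not cover integrands with a finite radius of analyticity, such as the criticality eigenvalue in [16].

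The algorithm replaces the active subspace by a positive definite matrix, learned by a perceptron-type iteration. This step uses ideas from geodesically convex optimization and operator scaling [4, 22], and resembles the iterated gradient outer products of [14]. Each cumulant tensor is then approximated by few elementary tensors, using Maurey's sampling argument [13] followed by a correction that gains a further power of $k$. A randomized Smolyak formula [9] combines these approximations. The lower bound rests on Warren's count of sign patterns [19].

In §1 we fix the setting and state the result. We learn the matrix in §2, prove the upper bounds in §3, and construct the examples that give the lower bounds in §4.

# 1 Problem setting

Let $\boldsymbol y\in\mathbb R^N$ have independent coordinates with a common law $\rho$ of mean zero and variance one. We assume that $\mathbb E e^{ty_1}\le e^{ct^2}$ for some $c$ and all real $t$. The cumulants are defined near $t=0$ by $\log\mathbb E e^{ty_1}=\sum_{s\ge2}\kappa_st^s/s!$, so that $\kappa_2=1$. We use two standard consequences:

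$$\big(\mathbb E|\langle v,\boldsymbol y\rangle|^m\big)^{1/m}\le C\sqrt m\,|v|,\qquad |\kappa_s|\le C^s s!.\tag{1.1}$$

For tensors and matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. A tensor $v_1\otimes\dots\otimes v_m$ is called *elementary*.

Fix $\alpha>1/2$ and $R>0$. The class $\mathcal Q$ consists of all functions $Q(\boldsymbol y)=F(A\boldsymbol y)$, in any dimension $N$, where $F$ is entire and

$$\sigma_j(A)\le Rj^{-\alpha}\quad(j\ge1),\qquad \|\nabla^mF(0)\|\le1\quad(m\ge0).\tag{1.2}$$

Here $\sigma_j(A)$ are the singular values of $A$. Its singular vectors are arbitrary.

An algorithm knows $N,\rho,\alpha,R$. It chooses at most $k$ points, adaptively and at random, receives $Q$ and $\nabla Q$ there, and returns a number $\widehat I$. We count evaluations only, in exact arithmetic. The minimal error is

$$e(k)=\inf_{\text{algorithms}}\ \sup_{Q\in\mathcal Q}\ \big(\mathbb E|\widehat I-\mathbb E[Q]|^2\big)^{1/2}.$$

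Positive constants $c,C$ may depend on $\alpha,R,\rho$ and on a parameter $\varepsilon>0$, but never on $N$, $k$ or $Q$.

**Example 1 (Time-dependent transport)** Let $\mathcal L$ generate a semigroup on a Hilbert space with $\|e^{t\mathcal L}\|_{op}\le e^{\omega t}$, and consider

$$\dot u=\Big(\mathcal L+\sum_i (U\boldsymbol y)_i\,\mathcal B_i\Big)u,\qquad u(0)=u_0,\qquad Q=\langle g,u(\tau)\rangle .$$

Assume that $\|U\|_{op}\le1$ and $\|\mathcal B_i\|_{op}\le c_0i^{-\gamma}$ with $\gamma>1$. For instance, $\mathcal L$ may be the slab transport operator with nominal cross-sections, $\mathcal B_i$ the $i$-th spatial mode of their fluctuation, and $U$ the transform from independent cell variables to modes.

By the Dyson series, the mixed derivative of $Q$ at the origin in the variables $(U\boldsymbol y)_{i_1},\dots,(U\boldsymbol y)_{i_m}$ is bounded by $M_0\prod_l\tau c_0i_l^{-\gamma}$, where $M_0=e^{\omega\tau}\|g\|\|u_0\|$. Take $1/2<\alpha<\gamma-1/2$ and $A=\operatorname{diag}(Ri^{-\alpha})U$. Then $Q/M_0\in\mathcal Q$ as soon as $R^2\ge(\tau c_0)^2\sum_ii^{2\alpha-2\gamma}$.

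## 1.1 The optimal rate

Define

$$\beta_s=\frac{s\alpha}{s-1}+\frac{s-1}2,\qquad \beta=\min\{\beta_s:\ s\ge2,\ \kappa_s\ne0\}.$$

**Theorem 1 (Optimal rate)** *Under the assumptions above, the following hold for every $\varepsilon>0$ and $k\ge1$.*

*(a) We have $c\,k^{-\beta}\le e(k)\le C\,k^{-\beta+\varepsilon}$.*

*(b) If $A$ is disclosed to the algorithm, the same two bounds hold, with or without gradients.*

*(c) If $A$ is not disclosed and only values of $Q$ are returned, the minimal error is of exact order $k^{-1/2}$.*

*If $F$ is restricted to polynomials of degree at most $d\ge2$, these statements hold with the minimum defining $\beta$ taken over $s\le d$.*

Since $\beta_s=\alpha+\frac{\alpha}{s-1}+\frac{s-1}{2}$, every input law has $\beta\ge\alpha+\sqrt{2\alpha}>3/2$. For $s\ge3$, we have $\beta_s<\beta_2$ exactly when $\alpha>(s-1)/2$. Thus the Gaussian is the only law with $\beta=2\alpha+1/2$ for all $\alpha$.

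**Corollary 1 (The cube)** *For uniform inputs, $\beta=\beta_s$, where $s$ is the smallest even integer with $s^2\ge2\alpha+1$. In particular,*

$$\beta=\begin{cases}2\alpha+\frac12,&\frac12<\alpha\le\frac32,\\ \frac43\alpha+\frac32,&\frac32\le\alpha\le\frac{15}2,\\ \frac65\alpha+\frac52,&\frac{15}2\le\alpha\le\frac{35}2,\end{cases}$$

*and $\beta=\alpha+\sqrt{2\alpha}+o(1)$ as $\alpha\to\infty$.*

**Proof.** The cumulants of the uniform law are nonzero multiples of the Bernoulli numbers, so $\kappa_s\neq0$ exactly for even $s$. Moreover, $\beta_s\le\beta_{s+2}$ if and only if $s^2\ge2\alpha+1$. The last claim follows from $\beta_s-\alpha-\sqrt{2\alpha}=(s-1-\sqrt{2\alpha})^2/(2s-2)$. □

**Remark 1 (Higher moments)** By the Leibniz rule, $Q^p$ satisfies (1.2) with $R$ replaced by $pR$. The upper bounds therefore apply to every fixed moment of the QoI.

## 1.2 Derivative probes

Write $T_m=\nabla^mQ(0)$. A *probe* is a vector $T_m(v_1,\dots,v_{m-1},\cdot)$. It is the limit as $h\to0$ of

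$$h^{1-m}\sum_{I\subset\{1,\dots,m-1\}}(-1)^{m-1-|I|}\,\nabla Q\Big(h\sum_{i\in I}v_i\Big).$$

Similarly, the scalar $T_m(v_1,\dots,v_m)$ is a limit of differences of $2^m$ values of $Q$.

By (1.2), $\|\nabla^mQ(\boldsymbol y)\|\le R^me^{R|\boldsymbol y|}$. Once the $v_i$ are chosen, we can therefore choose $h$ to make the error smaller than any prescribed tolerance, uniformly over $\mathcal Q$. All evaluation points lie near the origin.

# 2 The Gradient and the Metric

In §2 and §3, $\varepsilon>0$ is fixed and $k$ is large. Set

$$L=\log k,\qquad q=\Big\lceil\frac{(2\beta+1)L}{\log L}\Big\rceil,\qquad \bar b=\lfloor\log_2k\rfloor .$$

Then $C^q=k^{o(1)}$ for every constant $C$, and $\binom{\bar b+q}{q}\le (C\log L)^q=k^{o(1)}$.

The $s$-th cumulant tensor of $\boldsymbol y$ is $\kappa_sD_s$, where $D_s=\sum_{j=1}^Ne_j^{\otimes s}$. Let $z_1,\dots,z_{s-1}$ be independent vectors of independent random signs, and let $\circ$ denote the entrywise product. Following [18], define

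$$Z_s=z_1\otimes\dots\otimes z_{s-1}\otimes(z_1\circ\dots\circ z_{s-1}).$$

**Lemma 1 (Diagonal estimator)** *We have $\mathbb EZ_s=D_s$, and $\mathbb E\langle Z_s-D_s,T\rangle^2\le2\|T\|^2$ for every tensor $T$ of order $s$.*

**Proof.** The $(j_1,\dots,j_s)$ entry of $Z_s$ is $\prod_{a<s}z_{a,j_a}z_{a,j_s}$. It equals one if all indices agree, and is otherwise a nonconstant monomial in the signs.

Such a monomial contains exactly two variables from some $z_a$, which leaves at most two choices for $j_s$. The monomial and $j_s$ determine the other indices. Hence each nonconstant monomial occurs in at most two entries, and orthonormality of the monomials gives the bound. □

For a positive definite $N\times N$ matrix $\Sigma$ and a tensor $T$ of order $n$, put

$$\|T\|_\Sigma=\|(\Sigma^{-1/2})^{\otimes n}T\|.$$

A *test tensor* is a random symmetric tensor

$$S=T_m(Z_{s_1},\dots,Z_{s_p},\,\cdot\,),\qquad m\le q,\quad p\ge0,\quad s_i\ge2,$$

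obtained by contracting $T_m$ with independent estimators and leaving $n=m-\sum_is_i\ge1$ modes free. There are at most $2^q$ choices of $(m,s_1,\dots,s_p)$. We seek a matrix $\Sigma$ with decaying eigenvalues for which all test tensors have moderate norm.

Such a matrix exists. Put $\mu_j=R^2\min(j,k)^{-2\alpha}$, and obtain $B$ from $A^TA$ by raising every eigenvalue below $\mu_k$ to $\mu_k$. Let $a_0=\max\{1,R^2\sum_jj^{-2\alpha}\}$, so that $\|A\|^2\le a_0$. Since $A^TA\preceq B$, (1.2) gives

$$\|S\|_B\le\prod_i\|A^{\otimes s_i}Z_{s_i}\|.$$

By Lemma 1,

$$\mathbb E\|A^{\otimes s}Z_s\|^2\le\Big(\sum_j|Ae_j|^s\Big)^2+2\|A\|^{2s}\le3a_0^s .$$

Therefore

$$\mathbb E\|S\|_B^2\le\Gamma:=(3a_0)^q\quad\text{for every test tensor.}\tag{2.1}$$

The algorithm does not know $B$. It searches in the set

$$\mathcal K=\{\Sigma\succeq\mu_kI:\ \lambda_1(\Sigma)\cdots\lambda_j(\Sigma)\le\mu_1\cdots\mu_j\ \text{ for all }j\le N\},$$

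where eigenvalues are in decreasing order. This set contains $B$ and $\mu_kI$. Taking geometric means and using $j!\ge(j/e)^j$, we see that every $\Sigma\in\mathcal K$ satisfies

$$\lambda_j(\Sigma)\le e^{2\alpha}R^2\min(j,k)^{-2\alpha}.\tag{2.2}$$

With the distance $\operatorname{dist}(\Sigma,B)=\|\log(\Sigma^{-1/2}B\Sigma^{-1/2})\|$, the positive definite matrices form a complete CAT(0) space whose geodesics are $t\mapsto\Sigma^{1/2}e^{tG}\Sigma^{1/2}$, with $G$ symmetric. In such a space, nearest-point projection onto a closed convex set exists and does not increase distances [6, Chapters II.2 and II.10].

The set $\mathcal K$ is closed and convex in this sense. Indeed, along a geodesic, each of $\log\|\wedge^j\Sigma\|_{op}$ and $\log\|\Sigma^{-1}\|_{op}$ is a supremum of logarithms of sums of exponentials with nonnegative coefficients, and so is convex.

Given $\Sigma$ and a test tensor $S$ of order $n$, define

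$$u=\Sigma^{-1/2}S(\Sigma^{-1/2}g_1,\dots,\Sigma^{-1/2}g_{n-1},\cdot),\tag{2.3}$$

where the $g_i$ are further independent sign vectors. A sample of $u$, with all signs drawn afresh, costs one probe. Set $H=10e^q\Gamma$ and $\Lambda=4\alpha L+3$.

**Algorithm 1 (Learn the metric)** Start from $\Sigma=\mu_kI$. Perform at most $\lfloor16\alpha^2\Lambda k\rfloor+1$ rounds of the following steps, and then return $\Sigma$.

1. For each test tensor, draw $\lceil k^\varepsilon\rceil$ independent samples $u_i$ of (2.3), and let $\widehat W$ be the average of $|u_i|^2$.
2. If $\widehat W\le2H$ for every test tensor, stop.
3. Otherwise take one test tensor with $\widehat W>2H$ and form $G=\sum_iu_iu_i^T/\sum_i|u_i|^2$. Replace $\Sigma$ by the projection of $\Sigma^{1/2}e^{G/\Lambda}\Sigma^{1/2}$ onto $\mathcal K$.

**Theorem 2 (Gradient samples find a metric)** *For $Q\in\mathcal Q$, Algorithm 1 uses at most $k^{1+\varepsilon+o(1)}$ gradient evaluations and returns a matrix satisfying (2.2). With probability at least $1-k^{-2\beta}$, this matrix also satisfies*

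$$\mathbb E\|S\|_\Sigma^2\le3H\quad\text{for every test tensor},\tag{2.4}$$

*where the expectation is over the signs in $S$.*

**Proof.** The cost follows from the number of rounds, and (2.2) holds throughout. Fix a round and a test tensor, and put

$$X=\Sigma^{-1/2}B\Sigma^{-1/2},\qquad W=\mathbb E|u|^2=\mathbb E\|S\|_\Sigma^2,\qquad\Theta=\mathbb E[u^T(\log X)u].$$

The spectrum of $X$ lies in $[k^{-2\alpha},k^{2\alpha}]$.

*Step 1: a large test tensor points toward $B$.* Suppose that $W\ge H$, and write $\widetilde S=(\Sigma^{-1/2})^{\otimes n}S$. Define a probability measure $\nu$ on the spectrum of $X^{\otimes n}$ by

$$\int f\,d\nu=W^{-1}\,\mathbb E\langle\widetilde S,f(X^{\otimes n})\widetilde S\rangle .$$

Since $\widetilde S$ is symmetric, $\int\log x\,d\nu=n\Theta/W$. By (2.1), $\int x^{-1}d\nu=\mathbb E\|S\|_B^2/W\le\Gamma/W$. Jensen's inequality now gives $n\Theta/W\ge\log(W/\Gamma)\ge q$. Thus

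$$W\ge H\quad\Longrightarrow\quad\Theta\ge W.\tag{2.5}$$

*Step 2: sampling errors.* The entries of $u$ are polynomials of degree at most $2q$ in independent signs. Bonami's inequality states that $\|f\|_{L^t}\le(t-1)^{d/2}\|f\|_{L^2}$ for such polynomials of degree $d$ and $t\ge2$ [12, Chapter 9]. Together with Minkowski's inequality, it shows that $|u|^2$ has $L^t$ norm at most $(2t)^{2q}W$. Also, $|u^T(\log X)u|\le2\alpha L|u|^2$.

Let $\widehat\Theta$ be the sample average of $u^T(\log X)u$. For fixed $t$, the Marcinkiewicz–Zygmund inequality bounds the $L^t$ norms of $\widehat W-W$ and $\widehat\Theta-\Theta$ by $k^{-\varepsilon/2+o(1)}W$. Choose $t$ large in terms of $\varepsilon$ and $\beta$. By Markov's inequality, conditionally on the past,

$$|\widehat W-W|\le W/10+1,\qquad|\widehat\Theta-\Theta|\le W/10+1\tag{2.6}$$

with probability at least $1-k^{-2\beta-2}$. The added $1$ absorbs the finite difference errors of §1.2.

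There are at most $k^{1+o(1)}$ tests in all. Hence (2.6) holds for all of them with probability at least $1-k^{-2\beta}$, and we work on this event. If $\widehat W\le2H$, then $W\le3H$. If $\widehat W>2H$, then $W\ge H\ge10$, and (2.5) and (2.6) give

$$\operatorname{tr}(G\log X)=\widehat\Theta/\widehat W\ge1/2.\tag{2.7}$$

*Step 3: the number of updates.* Let $X_t=e^{-tG/2}Xe^{-tG/2}$ and

$$\varphi(t)=\|\log X_t\|^2=\operatorname{dist}(\Sigma^{1/2}e^{tG}\Sigma^{1/2},B)^2.$$

Differentiation gives $\varphi'(t)=-2\operatorname{tr}(G\log X_t)$. In an eigenbasis of $X_t$, with eigenvalues $x_i$, the derivative of the matrix logarithm multiplies the $(i,j)$ entry by $(\log x_i-\log x_j)/(x_i-x_j)$. Hence

$$\varphi''(t)=\sum_{i,j}G_{ij}^2\,\delta_{ij}\coth(\delta_{ij}/2),\qquad\delta_{ij}=\log(x_i/x_j),$$

where $\delta\coth(\delta/2)$ is read as $2$ at $\delta=0$.

The matrix $G$ is positive semidefinite with trace one. So $\|G\|\le1$, and $|\delta_{ij}|\le4\alpha L+1$ for $0\le t\le1$. Since $\delta\coth(\delta/2)\le2+|\delta|$, we get $\varphi''\le\Lambda$ on this interval. By (2.7),

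$$\varphi(1/\Lambda)\le\varphi(0)-\frac1{2\Lambda}.$$

Projection onto $\mathcal K$ does not increase the distance to $B$. The initial squared distance is at most

$$\sum_{j\le k}\big(2\alpha\log(k/j)\big)^2\le8\alpha^2k.$$

There can thus be at most $16\alpha^2\Lambda k$ updates. The algorithm therefore stops at its second step, and (2.4) holds. □

# 3 The cubature approach and error analysis

We first approximate a single cumulant tensor. This construction uses $\Sigma$ but no evaluations of $Q$.

**Theorem 3 (Approximation of one cumulant)** *Let $\Sigma$ be positive definite and satisfy (2.2). For $s\ge2$ and integer $0\le b\le\bar b$, there is a random tensor $D_{s,b}$ that is a sum of at most $C^s2^{(1+\varepsilon)b}$ elementary tensors and satisfies*

$$\mathbb E\langle D_s-D_{s,b},T\rangle^2\le C^s\,2^{-2b\min(\beta_2,\beta_s)}\,\|T\|_\Sigma^2\tag{3.1}$$

*for every tensor $T$ of order $s$. Moreover, $D_{s,0}=Z_s$, and $C$ does not depend on $s$ or $b$.*

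**Proof.** Put $M=2^b$. For $0\le\ell<b$, let $P_\ell$ project onto the eigenvectors of $\Sigma$ with indices $2^\ell\le j<2^{\ell+1}$. Let $P_b$ project onto all the remaining eigenvectors. Thus $P_\ell$ has rank at most $2^\ell$ when $\ell<b$.

For $\boldsymbol\ell=(\ell_1,\dots,\ell_s)$, write $\Pi_{\boldsymbol\ell}=P_{\ell_1}\otimes\dots\otimes P_{\ell_s}$ and $T_{\boldsymbol\ell}=\Pi_{\boldsymbol\ell}T$. These blocks are orthogonal in both norms, and (2.2) gives

$$\|T_{\boldsymbol\ell}\|^2\le C^s2^{-2\alpha|\boldsymbol\ell|}\|T_{\boldsymbol\ell}\|_\Sigma^2,\qquad|\boldsymbol\ell|=\sum_a\ell_a.\tag{3.2}$$

Call a block *low* if $|\boldsymbol\ell|<2b$. The number of low blocks is at most

$$2^{\varepsilon b}\sum_{\boldsymbol\ell}2^{-\varepsilon|\boldsymbol\ell|/2}\le C^s2^{\varepsilon b}.$$

We construct an unbiased estimator $Y_{\boldsymbol\ell}$ of each low block $\Pi_{\boldsymbol\ell}D_s$. Reorder the modes so that $\ell_s$ is largest. Then $\ell_a<b$ for $a<s$. Put $w=\ell_1+\dots+\ell_{s-1}$.

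*Case 1: $w\le b$.* Expanding the first $s-1$ modes in orthonormal bases writes $\Pi_{\boldsymbol\ell}D_s$ as a sum of at most $2^w\le M$ elementary tensors. We take $Y_{\boldsymbol\ell}=\Pi_{\boldsymbol\ell}D_s$.

*Case 2: $w>b$.* Here $\ell_s>b/(s-1)$. Define

$$v_{a,j}=P_{\ell_a}e_j,\qquad\psi_j=v_{1,j}\otimes\dots\otimes v_{s,j},\qquad\pi_j=\frac1{s-1}\sum_{a<s}2^{-\ell_a}|v_{a,j}|^2 .$$

Then $\Pi_{\boldsymbol\ell}D_s=\sum_j\psi_j$ and $\sum_j\pi_j\le1$. The arithmetic-geometric mean inequality gives

$$\prod_{a<s}|v_{a,j}|^2\le2^w\pi_j^{s-1}.\tag{3.3}$$

At most $M$ indices have $\pi_j\ge1/M$, and we keep their terms exactly. Let $J=\{j:0<\pi_j<1/M\}$. Let $\Psi$ equal $\psi_j/\pi_j$ with probability $\pi_j$ for $j\in J$, and zero otherwise. Average $M$ independent copies to obtain $\overline\Psi$, and set

$$K=\sum_{j\in J}\psi_j-\overline\Psi .$$

The sampling error $K$ is a known tensor, so we can estimate it in turn. Take independent standard Gaussian vectors $g_a$ in the ranges of $P_{\ell_a}$, $a<s$, and write $g=(g_1,\dots,g_{s-1})$. The elementary tensor

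$$\Phi=g_1\otimes\dots\otimes g_{s-1}\otimes K(g,\cdot)$$

satisfies $\mathbb E[\Phi\mid K]=K$. Let $\overline\Phi$ be the average of $M$ conditionally independent copies, and put

$$Y_{\boldsymbol\ell}=\sum_{\pi_j\ge1/M}\psi_j+\overline\Psi+\overline\Phi .$$

This has at most $3M$ terms. Its error $K-\overline\Phi$ has mean zero, and

$$\mathbb E\langle K-\overline\Phi,T\rangle^2\le M^{-1}\,\mathbb E\langle\Phi,T\rangle^2.\tag{3.4}$$

For fixed $g$, the quantity $\langle\Phi,T\rangle=\langle K(g,\cdot),T_{\boldsymbol\ell}(g,\cdot)\rangle$ is linear in $K$, and $-K$ is a centered average of $M$ independent terms. Hence

$$\mathbb E\big[\langle\Phi,T\rangle^2\mid g\big]\le\frac1M\sum_{j\in J}\frac1{\pi_j}\,T_{\boldsymbol\ell}(g,v_{s,j})^2\prod_{a<s}\langle g_a,v_{a,j}\rangle^2 .$$

For a standard Gaussian vector $\xi$ and a linear map $V$,

$$\mathbb E\big[\langle\xi,v\rangle^2|V\xi|^2\big]=|v|^2\|V\|^2+2|Vv|^2\le3|v|^2\|V\|^2.$$

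Apply this to each $g_a$ in succession, and then use (3.3) and $\pi_j<1/M$. We obtain

$$\mathbb E\langle\Phi,T\rangle^2\le3^s2^wM^{1-s}\sum_j\|T_{\boldsymbol\ell}(\cdot,v_{s,j})\|^2=3^s2^wM^{1-s}\|T_{\boldsymbol\ell}\|^2,$$

where the equality follows from $\sum_jv_{s,j}v_{s,j}^T=P_{\ell_s}$. By (3.2), the right side of (3.4) is therefore at most

$$C^s\,2^{(1-2\alpha)w-2\alpha\ell_s-sb}\,\|T_{\boldsymbol\ell}\|_\Sigma^2\le C^s2^{-2\beta_sb}\|T_{\boldsymbol\ell}\|_\Sigma^2.\tag{3.5}$$

The last step uses $\alpha>1/2$, $w>b$ and $\ell_s>b/(s-1)$.

*The remaining blocks.* Let $\overline Z$ be the average of $M$ independent copies of $Z_s$. Taking $\overline Z$ and all the $Y_{\boldsymbol\ell}$ independent, define

$$D_{s,b}=\overline Z+\sum_{\boldsymbol\ell\ \mathrm{low}}\big(Y_{\boldsymbol\ell}-\Pi_{\boldsymbol\ell}\overline Z\big).$$

This has the stated number of terms, and equals $Z_s$ when $b=0$. If $\Pi$ projects onto the blocks that are not low, then

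$$D_s-D_{s,b}=\Pi(D_s-\overline Z)+\sum_{\boldsymbol\ell\ \mathrm{low}}(\Pi_{\boldsymbol\ell}D_s-Y_{\boldsymbol\ell}).$$

By Lemma 1 and (3.2), the first term contributes at most

$$\frac2M\|\Pi T\|^2\le C^s2^{-2\beta_2b}\|\Pi T\|_\Sigma^2$$

to the mean square error. All terms are independent and centered, so adding this to (3.5) proves (3.1). □

We now combine the cumulants.

**Proof of the upper bounds in Theorem 1.** We have $|T_m(\boldsymbol y^{\otimes m})|\le|A\boldsymbol y|^m$. The singular value decomposition, Minkowski's inequality and (1.1) give $\mathbb E|A\boldsymbol y|^m\le(C\sqrt m)^m$. It follows that $\mathbb E[Q^2]\le\mathbb Ee^{2|A\boldsymbol y|}\le C$, so Monte Carlo sampling proves the upper bound in (c).

The same estimate shows that the Taylor terms of degree above $q$ contribute at most

$$\sum_{m>q}(C/\sqrt m)^m\le k^{-\beta}$$

to $\mathbb E[Q]$. For the other terms, compare homogeneous parts in

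$$\mathbb Ee^{\langle t,\boldsymbol y\rangle}=\exp\Big(\sum_{s\ge2}\frac{\kappa_s}{s!}\langle D_s,t^{\otimes s}\rangle\Big).$$

Since $T_m$ is symmetric, this gives, for $m\ge1$,

$$\frac{\mathbb E\,T_m(\boldsymbol y^{\otimes m})}{m!}=\sum_{p\ge1}\ \sum_{\substack{s_1+\dots+s_p=m\\ s_i\ge2}}\frac1{p!}\Big(\prod_{i=1}^p\frac{\kappa_{s_i}}{s_i!}\Big)\big\langle T_m,D_{s_1}\otimes\dots\otimes D_{s_p}\big\rangle.\tag{3.6}$$

For $m\le q$ there are at most $2^q$ terms in all, and by (1.1) their coefficients are at most $C^q$. The constant term $Q(0)$ costs one evaluation. It suffices to estimate each inner product in (3.6) for which all $\kappa_{s_i}$ are nonzero.

Run Algorithm 1, and condition on an output satisfying (2.4). Independently for $i=1,\dots,p$, draw the tensors $D_{s_i,b}$, $0\le b\le\bar b$, of Theorem 3. Put

$$\Delta_{i,0}=D_{s_i,0},\qquad\Delta_{i,b}=D_{s_i,b}-D_{s_i,b-1}\quad(b\ge1).$$

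We estimate the inner product by $\langle T_m,\mathcal D\rangle$, where

$$\mathcal D=\sum_{b_1+\dots+b_p\le\bar b}\Delta_{1,b_1}\otimes\dots\otimes\Delta_{p,b_p}.$$

This tensor has at most $\binom{\bar b+q}{q}C^qk^{1+\varepsilon}$ elementary terms, each of which costs at most $2^q$ values of $Q$. We choose the difference steps so that their total effect on the answer is below $k^{-\beta}$.

Telescoping in one factor at a time gives

$$\bigotimes_{i=1}^pD_{s_i}-\mathcal D=\sum_{i=1}^p\ \sum_{b_1+\dots+b_i=\bar b}\Big(\bigotimes_{j<i}\Delta_{j,b_j}\Big)\otimes(D_{s_i}-D_{s_i,b_i})\otimes\Big(\bigotimes_{j>i}D_{s_j}\Big).\tag{3.7}$$

Fix a summand. First contract $T_m$ with the factors $\Delta_{j,0}=Z_{s_j}$ that occur in it, and with the factors $D_{s_j}=\mathbb EZ_{s_j}$ for $j>i$. The result $S'$ is a conditional expectation of a test tensor. Hence $\mathbb E\|S'\|_\Sigma^2\le3H$ by (2.4) and Jensen's inequality.

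The other factors are independent of each other and of $S'$. By (3.1) and the triangle inequality, the factor in position $j$ has second moment operator at most

$$C^{s_j}2^{-2\beta b_j}(\Sigma^{-1})^{\otimes s_j}$$

in the positive semidefinite order. Such bounds multiply under independent tensor products, and the indices $b_j$ of these factors sum to $\bar b$. The pairing of the summand with $T_m$ therefore has mean square at most

$$3H\,C^q\,2^{-2\beta\bar b}=k^{-2\beta+o(1)}.$$

There are at most $q\binom{\bar b+q}{q}=k^{o(1)}$ summands in (3.7). By the triangle inequality, the conditional root mean square error in $\mathbb E[Q]$ is $k^{-\beta+o(1)}$.

Finally, truncate the answer to a fixed interval that contains $\mathbb E[Q]$ for all $Q\in\mathcal Q$. Failure of (2.4) then adds at most $Ck^{-2\beta}$ to the mean square error. We have used $k^{1+\varepsilon+o(1)}$ evaluations. Since $\varepsilon$ is arbitrary, this proves the upper bound in (a).

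If $A$ is disclosed, take $\Sigma=B$ and use (2.1) in place of Algorithm 1. Only values of $Q$ are then needed, which proves the upper bound in (b). If $F$ has degree at most $d$, only orders $s_i\le d$ occur in (3.6), and the same proof gives the restricted exponent. □

**Remark 2 (Aligned anisotropy)** Suppose that $A$ is known and diagonal, and take $\Sigma=B$. A block $\Pi_{\boldsymbol\ell}D_s$ then vanishes unless all $\ell_a$ agree, and a nonzero low block has at most $M$ terms. Case 2 is never needed, so the proof gives the rate $k^{-2\alpha-1/2+\varepsilon}$ for every $\rho$. The smaller exponents in Corollary 1 are thus caused by rotating the anisotropy away from the independent coordinates.

# 4 Extremal Examples

## 4.1 The obstruction from one cumulant

**Theorem 4 (Lower bound)** *Let $s\ge2$ and $\kappa_s\ne0$. For every $k$ there is a matrix $A$ satisfying (1.2) with the following property. Every algorithm that knows $A$ and uses at most $k$ evaluations of $(Q,\nabla Q)$ has root mean square error at least $ck^{-\beta_s}$ for some homogeneous polynomial $F$ of degree $s$ satisfying (1.2). Here $c$ may depend on $s$.*

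**Proof.** Let $n=\lceil(k/\delta)^{1/(s-1)}\rceil$, where $\delta>0$ is a small constant depending on $s$.

*Step 1: a sign tensor that is hard to approximate.* Let $\mathcal V\subset(\mathbb R^n)^{\otimes s}$ consist of all tensors

$$\sum_{l=1}^k\sum_{a=1}^sx_{l,1}\otimes\dots\otimes x_{l,a-1}\otimes w_{l,a}\otimes x_{l,a+1}\otimes\dots\otimes x_{l,s},$$

with arbitrary vectors $x_{l,a},w_{l,a}\in\mathbb R^n$. Their $n^s$ entries are polynomials of degree $s$ in $r=2skn\le2s\delta n^s$ variables.

Warren's theorem, in the form that allows zero signs [5, 19], states that $m\ge r$ polynomials of degree at most $s$ in $r$ variables have at most $(8esm/r)^r$ sign patterns. For small $\delta$, the elements of $\mathcal V$ therefore have at most $e^{n^s/16}$ patterns.

Let $E$ have independent random sign entries. By Hoeffding's inequality, it agrees with a given pattern in more than three quarters of its entries with probability at most $e^{-n^s/8}$. Also, its $n^{s-1}\times n$ unfolding has operator norm at most $Cn^{(s-1)/2}$ with probability at least $1/2$, by the standard bound for random sign matrices.

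For small $\delta$, hence large $n$, we can thus fix $E$ satisfying this norm bound and

$$\|E-V\|\ge\tfrac12n^{s/2}\quad\text{for all }V\in\mathcal V.\tag{4.1}$$

*Step 2: realizing $E$ as a moment tensor.* Use $N=(2n)^{s-1}$ inputs, indexed by $i\in\{1,\dots,n\}^{s-1}$ and $\eta\in\{\pm1\}^{s-1}$. Let $E_i\in\{\pm1\}^n$ be the fiber of $E$ at $i$. Define $n\times N$ matrices by

$$V_ae_{i,\eta}=\sqrt{n/N}\,\eta_a\,e_{i_a}\quad(a<s),\qquad V_se_{i,\eta}=N^{-1/2}\,\eta_1\cdots\eta_{s-1}\,E_i .$$

Then $V_aV_a^T=I$ for $a<s$, and $\|V_s\|_{op}\le C$.

For a nonempty set $I\subset\{1,\dots,s\}$, the joint cumulant tensor of $(V_a\boldsymbol y)_{a\in I}$ is

$$\kappa_{|I|}\sum_{i,\eta}\ \bigotimes_{a\in I}V_ae_{i,\eta},$$

where $\kappa_1=0$. If $I$ is a proper subset, the summand contains a nonconstant product of the signs $\eta_a$, and the sum over $\eta$ vanishes. Only the full cumulant survives in the moment-cumulant formula, so

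$$\mathbb E[V_1\boldsymbol y\otimes\dots\otimes V_s\boldsymbol y]=c_s\,\kappa_s\,n^{-(s-1)^2/2}\,E\tag{4.2}$$

with $c_s>0$ depending only on $s$.

Stack $V_1,\dots,V_s$ and multiply by $c_1n^{-\alpha}$ to obtain $A$. This matrix has rank at most $sn$, and it satisfies (1.2) for a small constant $c_1$.

*Step 3: a random integrand.* Let $T\in(\mathbb R^n)^{\otimes s}$ have independent centered Gaussian entries of variance $\theta^2=n^{-s}/(4\,s!)$, and put $F(z_1,\dots,z_s)=T(z_1,\dots,z_s)$. Its only nonzero derivative tensor at the origin has norm $\sqrt{s!}\,\|T\|$. By Markov's inequality, $F$ satisfies (1.2) with probability at least $3/4$. By (4.2),

$$\mathbb E[Q]=c_1^sc_s\kappa_s\,n^{-s\alpha-(s-1)^2/2}\,\langle T,E\rangle .$$

The value and gradient of $Q$ at $\boldsymbol y$ are determined by the $s$ vectors

$$T(x_1,\dots,x_{a-1},\cdot,x_{a+1},\dots,x_s),\qquad x_a=V_a\boldsymbol y .$$

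Reveal these vectors to the algorithm. After $k$ evaluations, it has observed the projection of $T$ onto an adaptively chosen linear subspace $\mathcal M\subset\mathcal V$.

Condition successively on the algorithm's own randomness and on each observation. The conditional law of $T$ is Gaussian, with covariance $\theta^2$ times the projection onto $\mathcal M^\perp$. By (4.1), the conditional standard deviation of $\langle T,E\rangle$ is at least $\theta n^{s/2}/2$, which is a positive constant.

Consequently, with probability at least $3/4$, the error of the algorithm is at least

$$c\,n^{-s\alpha-(s-1)^2/2}\ge c'k^{-\beta_s}.$$

With probability at least $1/2$, this occurs and $F$ satisfies (1.2). Averaging over $T$ shows that some admissible $F$ has the asserted error. □

Choosing $s$ to minimize $\beta_s$ proves the lower bounds in Theorem 1(a) and (b), including their versions for degree at most $d$. These lower bounds also hold for any larger class, such as the holomorphic functions with $\|\nabla^mF(0)\|\le m!$.

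## 4.2 Values alone

It remains to prove the lower bound in Theorem 1(c). We use a testing argument of the kind familiar from trace estimation [20].

For $|v|\le2$, the function $Q(\boldsymbol y)=R^2\langle v,\boldsymbol y\rangle^2/8$ belongs to $\mathcal Q$, with $A=Rv^T/2$ and $F(z)=z^2/2$. Its mean is $R^2|v|^2/8$. Let $N\ge k$ and draw $v$ from the centered Gaussian law with covariance $\theta I/N$, where $\theta$ is either $1$ or $1+k^{-1/2}$.

Reveal $\langle v,\boldsymbol y\rangle$ at each evaluation point. By Gram–Schmidt orthogonalization and rotation invariance, the observations can be simulated from $k$ independent centered Gaussians of variance $\theta/N$. The relative entropy between the two cases is at most

$$\frac k2\big(k^{-1/2}-\log(1+k^{-1/2})\big)\le\frac14 .$$

By Pinsker's inequality, every test between them errs with probability at least $1/4$ in one of the two cases.

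As $N\to\infty$, $|v|^2\to\theta$ in probability. An algorithm with worst-case error below $ck^{-1/2}$, for small enough $c$, would therefore give a better test for large $N$. This contradiction completes the proof of Theorem 1. □

# 5 Conclusions

For iid sub-Gaussian inputs and the class (1.2), gradient sampling computes the mean at a dimension-independent rate faster than $k^{-3/2}$, with all evaluations counted. Its optimal exponent is the same as if the active directions had been supplied in advance. That exponent depends on the input law only through the set of orders at which the cumulants are nonzero. For uniform inputs and $\alpha>3/2$, no algorithm matches the Gaussian rate over the whole class.

The method is designed for a complexity bound. It uses high-order differences in exact arithmetic, and we make no claim about its stability or practical constants. Two questions remain: whether the factor $k^\varepsilon$ can be removed, and whether the upper bound extends to integrands with a finite radius of analyticity, which arise in stationary diffusion and criticality problems.
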